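# The Price of Counting Votes: Instance-Optimal Equivalence Checking for Pass@k Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Majority (BoM; Di et al., 2025) attains the minimax regret of Pass@$k$ inference by discarding rare answers before consulting the reward model. Counting answers requires deciding which samples are equivalent, and this can often be done only pair by pair. We determine how many such checks are needed on every answer distribution, up to universal constants. Suppose that the optimal answer has probability at least $1/C$ and may be lost with a small probability $\delta$. Then the frequency step of BoM costs $\Theta(CG\log(1/\delta))$ checks, where $G\in[1,C]$ is a truncated guesswork of the distribution. We extend this lower bound to all adaptive strategies that trade checks against reward evaluations or submissions. A new algorithm matches it, up to constant factors in both resources, and retains the regret of BoM. On heavy-tailed power laws it uses polynomially fewer checks than any implementation of BoM's frequency step. Finally, with a pass/fail verifier of precision $1/M$, the minimax failure probability with $k\ge 8M$ submissions and $Q$ checks is $\exp(-\Theta(k/M+Q/M^2))$, even when generation and verification are free.

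## 1 Introduction

Repeated sampling is a standard way to turn inference compute into accuracy. A language model produces many responses, and a selection rule chooses among them by majority voting (Wang et al., 2022) or by a reward model, as in Best-of-$N$ (BoN). In Pass@$k$ inference the rule submits $k$ responses and is credited with the best one.

Di et al. (2025) showed that the minimax regret of this problem has order $\epsilon_{\rm opt}+\sqrt{C^*\epsilon_{\rm RM}^2/k}$. Here $1/C^*$ is the probability of the optimal answer, and $\epsilon_{\rm RM},\epsilon_{\rm opt}$ measure the error of the reward model. Their algorithm, BoM, keeps the frequent answers and submits the $k$ with the highest estimated rewards. It uses $\tilde O(C^*)$ samples and needs reward evaluations only for the survivors.

This accounting treats frequencies as free. However, the same answer can be written in many ways. The experiments of Di et al. group samples with a pairwise test of mathematical equivalence, and for free-form text each such test can require a model call (Kuhn et al., 2023). Grouping $N$ samples may take $\binom N2$ tests. We therefore ask:

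*Q1: How many equivalence checks does the frequency step need on a given answer distribution?*

A strategy could also avoid the frequency step, or skip part of it and score more samples. This raises a second question:

*Q2: How far can any strategy improve on the cost of BoM while retaining its guarantee?*

**Table 1.** Costs of retaining an answer of probability $1/C$ with confidence $1-\delta$, for small $\delta$. Here $L=\log(1/\delta)$, and $G(\tau)$ is the truncated guesswork of Definition 3.4.

| Strategy | Samples scored or submitted | Checks on a given distribution |
|---|---|---|
| BoN | $\Theta(CL)$ | $0$ |
| BoM, best frequency filter (Theorem 4.2) | $O(C)$ | $\Theta(CL\,G(0))$ |
| Best-of-Shortlist (Corollary 5.2) | any $s\ge 8C$ | $O\big(CL\,G(\tfrac{s}{72CL})\big)$ |
| Lower bound (Theorem 6.2) | any $s$ | $\Omega\big(CL\,G(\tfrac{4s}{CL})\big)$ |

Our contributions are the following.

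- **A lower bound on every distribution.** We show that a frequent answer can be hidden in any distribution from any adaptive strategy that makes too few checks. Di et al. asked for instance-dependent lower bounds. Ours are of this kind and concern the cost of inference.
- **A matching algorithm.** Best-of-Shortlist has the regret of BoM and meets the lower bound without knowing the distribution. For a power law with exponent $a\in(1,2)$, it needs $\tilde O(C)$ checks, whereas BoM needs $\tilde\Omega(C^{2/a})$. Both use $O(C)$ reward evaluations.
- **A scaling law for verifiable tasks.** With binary rewards and a pass/fail verifier of precision $1/M$, the $1/\sqrt k$ rate improves to an exponential one. In its exponent, one submission is worth $\Theta(M)$ checks.

**Notations.** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $L=\log(1/\delta)$. Asymptotic notation hides universal constants, except that constants in the power-law example depend on $a$. A tilde also hides logarithms.

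## 2 Related Work

**Inference with imperfect rewards.** Huang et al. (2025) analyzed BoN under coverage and squared reward error. Di et al. (2025) extended that framework to Pass@$k$, and Sriraman and Block (2026) revisited the optimality of BoN. Stroebl et al. (2024) and Dorner et al. (2025) studied resampling with imperfect verifiers. Gui et al. (2026) bounded voting accuracy when answer identities are missing from the logs. Our subject is the cost of discovering those identities.

**Equality queries.** The closest work concerns frequent elements. Misra and Gries (1982) gave the cancellation procedure that we use. Jayapaul et al. (2017) showed that finding an element occurring $f$ times among $n$ takes $\Theta(n^2/f)$ equality tests in the deterministic worst case. With $n\asymp CL$ and $f\asymp L$, this anticipates our worst-case order $C^2L$. Devanny et al. (2016) analyzed complete clustering, including its cost under particular distributions. Shah et al. (2020) and Sarmasarkar et al. (2021) gave gap-dependent bounds for finding modes and heavy hitters from pairwise queries. Qin et al. (2026) proved a tight lower bound for randomized majority finding. To our knowledge, no earlier result gives matching bounds for our filtering problem on every distribution, or its trade-off with list size.

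**Techniques.** Guesswork was studied by Massey (1994). Our algorithm combines random pivots (Ailon et al., 2008), Misra–Gries cancellation, and sampling from top quantiles (Taylor, 2016). The lower bound follows the usual plan of comparing an instance with a nearby alternative (Lai and Robbins, 1985) and uses the correlation inequality of Harris (1960). The new steps are the choice of that alternative and a leave-one-out argument that controls adaptive pairwise queries.

## 3 Pass@k Inference with Equivalence Checks

Fix a prompt. The reference policy induces a distribution $\pi$ on a countable set of answers. The true reward $r^*$ and the reward model $\hat r$ map answers to $[0,1]$. We use the assumptions of Di et al., written as upper bounds.

**Assumption 3.1.** $\mathbb E_{y\sim\pi}[(\hat r(y)-r^*(y))^2]\le\epsilon_{\rm RM}^2$.

**Assumption 3.2.** Exactly one answer $y^*$ has $r^*(y^*)=1$. It satisfies $\hat r(y^*)\ge1-\epsilon_{\rm opt}$ and $C^*:=1/\pi(y^*)\le C$, where $C\ge2$ is known.

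The answers $Y_1,Y_2,\dots$ of the samples are independent draws from $\pi$. A strategy refers to samples by index and learns about them through two operations:

- A **check** of $u\ne v$ reveals whether $Y_u=Y_v$.
- A **score** of $v$ reveals $\hat r(Y_v)$.

The strategy may be adaptive and randomized. It halts almost surely and submits at most $k$ samples, with answers $\tilde y_i$. Its regret is $1-\mathbb E\max_i r^*(\tilde y_i)$. We call a sample **inspected** if it is scored or submitted.

Our lower bounds require a guarantee only for exact reward models.

**Definition 3.3.** A strategy is $(C,\delta)$-*reliable* if it submits $y^*$ with probability at least $1-\delta$ on every instance with $C^*\le C$ and $\hat r=r^*$.

Both BoN and BoM are reliable when given enough samples.

Let $p_1\ge p_2\ge\cdots$ be the probabilities of the answers, padded with zeros if necessary. Write $T_j=\sum_{i>j}p_i$.

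**Definition 3.4 (Truncated guesswork).** For $\tau\ge0$, let
$$
J=\min\{j\ge0:\ T_j\le\max(\tau,\,2j/C)\},\qquad
G_C(\pi,\tau)=\sum_{j<J}T_j=\sum_i p_i\min(i,J).
$$

This is the expected number of checks spent on a sample by comparing it with the $J$ most likely answers in order, stopping at a match. It is nonincreasing in $\tau$. It lies in $[1,C]$ for $\tau<1$ and is zero for $\tau\ge1$.

**Example 3.5.** (a) Let $\pi$ be uniform on $\lfloor C\rfloor$ answers. For $j\le C/4$ we have $T_j>1/2\ge2j/C$. Hence $G_C(\pi,1/2)\ge C/8$.

(b) Let $p_i\propto i^{-a}$ with $1<a<2$. Then $T_j\asymp(j+1)^{1-a}$, so for $0\le\tau<1$,
$$
G_C(\pi,\tau)\asymp\min\{C^{1/a},\tau^{-1/(a-1)}\}^{2-a}.
$$

## 4 Cost of Existing Inference Strategies

BoN makes no checks, but it scores all its samples. Reliability forces their number to be $\Omega(CL)$.

BoM keeps the answers with empirical frequency at least $3/(4C)$, so it needs at most $4C/3$ scores. Clustering all the samples is only one way to implement this step. To cover other implementations, we isolate the property used in its analysis.

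**Definition 4.1.** A $(C,\delta)$-*frequency filter* uses only checks and returns at most $8C$ samples. For every $\pi$, with probability at least $1-\delta$, the returned answers are distinct, include every answer of probability at least $1/C$, and include none of probability below $1/(8C)$.

By Lemma B.1 of Di et al., BoM's frequency step with $N$ samples is such a filter for $\delta=5Ce^{-N/(32C)}$.

**Theorem 4.2.** Let $\delta\le\min\{1/C,e^{-48}\}$. On every distribution $\pi$, every $(C,\delta)$-frequency filter makes at least
$$
\tfrac1{24}\,CL\,G_C(\pi,0)
$$
checks in expectation. Conversely, a single such filter makes $O(CL\,G_C(\pi,0))$ expected checks on every $\pi$.

This answers Q1. The cost ranges from $CL$ to $C^2L$, and on the power law of Example 3.5 it is $\Theta(C^{2/a}L)$. The lower bound applies even to a filter designed with $\pi$ in mind, provided that it remains correct on other distributions.

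## 5 An Instance-Optimal Algorithm

Common answers are cheap to identify, because one representative removes many samples. Rare answers are expensive. Best-of-Shortlist (BoS) therefore peels off answers until the remaining samples can either be scored directly or be summarized for no more than the cost already paid.

> **Algorithm 1: Best-of-Shortlist**
>
> **Input:** coverage bound $C$, sample budget $N$, allowance $m\ge0$, list size $k$.
>
> 1. Set $\theta=N/(4C)$, $U=[N]$ and $t=0$. Start with an empty weighted shortlist.
> 2. While $|U|>\max(m,t\theta)$:
>    - Choose a uniform pivot in $U$ and check it against every other member.
>    - Remove its class from $U$ and increase $t$ by one.
>    - If the class has at least $\theta$ members, shortlist the pivot with the class size as its weight.
> 3. If $|U|\le m$, shortlist every member of $U$ with weight one. Otherwise run Misra–Gries on $U$ with $b=\lfloor|U|/\theta\rfloor$ counters. Shortlist the stored samples, using their counters as weights.
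> 4. Score the shortlist. In order of decreasing score, assign its samples consecutive intervals starting at zero, with lengths equal to their weights.
> 5. Independently for each $i\in[k]$, draw $Z_i$ uniformly from $[0,i\theta]$ and submit the sample whose interval contains $Z_i$. If there is none, submit the first shortlisted sample, or sample 1 if the shortlist is empty.

Misra–Gries checks each incoming sample against at most $b$ stored samples. A match increments the corresponding counter. An unmatched sample is stored with counter one if there is room. Otherwise it is discarded, all counters are decremented, and entries that reach zero are removed.

**Theorem 5.1.** BoS inspects at most $4C+m$ samples and never makes more than $9CN$ checks. It also has the following properties.

(a) It is $(C,e^{-N/(8C)})$-reliable. Under Assumptions 3.1 and 3.2,
$$
\mathrm{Regret}\le\epsilon_{\rm opt}+2\sqrt{C\epsilon_{\rm RM}^2/k}+e^{-N/(8C)}.
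$$

(b) If $N\ge4C$, its expected number of checks on any $\pi$ is at most $48N\,G_C(\pi,m/(4N))$.

Taking $N=\lceil8CL\rceil\le9CL$ and $m=s/2$ gives the following.

**Corollary 5.2.** For $s\ge8C$ and $\delta\le1/e$, BoS is $(C,\delta)$-reliable with at most $s$ inspections. Its expected number of checks is at most
$$
432\,CL\,G_C\Big(\pi,\frac{s}{72CL}\Big).
$$

**Computational complexity.** Consider the power law of Example 3.5, with $s=8C$, $\delta=C^{-2}$ and $C$ large. BoS makes $O(C(\log C)^{1/(a-1)})$ checks, while every frequency filter makes $\Omega(C^{2/a}\log C)$.

The restriction $s\ge8C$ loses only a constant. If $y^*$ is a random one of $\lfloor C\rfloor$ equally likely answers and all others have reward zero, then $s$ inspections find it with probability at most $s/\lfloor C\rfloor$.

*Proof sketch of Theorem 5.1.* The weight of an answer never exceeds its sample count, and $y^*$ has weight at least $\theta$ with high probability. Suppose that the answers scoring at least $\hat r(y^*)$ occupy length about $i\theta$, where $i\le k$. The $i$-th submission then has error of order $\epsilon_{\rm RM}\sqrt{C/i}$, and the later submissions all miss $y^*$ with probability at most $i/k$. This gives (a). For (b), checks involving the $J$ most likely answers cost $O(NG)$, and the stopping rule limits the rest. Appendix A contains the proof.

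## 6 General Lower Bounds

All our lower bounds follow from one theorem. Let $y^\circ$ be a new answer, and let $\mathcal T$ be a set with $\pi(\mathcal T)=T\ge2/C$. *Planting $y^\circ$ in $\mathcal T$* produces the distribution $\pi'$ with $\pi'(y^\circ)=1/C$ and
$$
\pi'(y)=\Big(1-\frac{\mathbf 1\{y\in\mathcal T\}}{CT}\Big)\pi(y)\qquad(y\ne y^\circ).
$$

**Theorem 6.1.** For every $\pi$, $C\ge2$ and $\tau\in[0,1)$, there is a set $\mathcal T$ of mass $T\ge\max(\tau,2/C)$ with the following property. Take any $\hat r$, defined also at $y^\circ$, and any strategy with any list size. Under $\pi$, let $Q$ be its expected number of checks, and let $s_{\mathcal T}$ be its expected number of inspected samples with answers in $\mathcal T$. Then
$$
\mathbb P_{\pi'}(\text{no inspected sample has answer }y^\circ)\ \ge\
\exp\Big(-\frac{2s_{\mathcal T}}{CT}-\frac{12Q}{C\,G_C(\pi,\tau)}\Big).
$$

There is no restriction on the number of samples. The proof is in Appendix B.

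**Theorem 6.2.** Let $(\pi,\hat r)$ be any pair with $\hat r(y)<1$ for all $y$. Suppose that a $(C,\delta)$-reliable strategy inspects at most $s$ samples in expectation on this pair. Then its expected number of checks on the same pair is at least
$$
\frac1{24}\,CL\,G_C\Big(\pi,\frac{4s}{CL}\Big).
$$

The condition $\hat r<1$ excludes a score that would certify optimality under an exact reward model.

Theorem 6.2 and Corollary 5.2 answer Q2. If any reliable strategy uses $s$ inspections and $Q$ checks on such a pair, then BoS with $\max(8C,288s)$ inspections uses $O(Q)$ checks there.

In the worst case, we obtain the order of the exponent in the finite-budget term of the regret.

**Corollary 6.3.** Allow at most $N$ samples, $s\ge8C$ inspections and $Q$ checks on every input. Set
$$
\Lambda=\min\Big\{\frac NC,\ \frac sC+\frac Q{C^2}\Big\}.
$$
Within these budgets, BoS achieves regret at most $\epsilon_{\rm opt}+2\sqrt{C\epsilon_{\rm RM}^2/k}+e^{-\Lambda/99}$. Every strategy has regret at least $e^{-96\Lambda}$ on an instance with $C^*=C$, an exact reward model, and $\lfloor C\rfloor+1$ answers.

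Thus the reward evaluations that BoM saves must be paid for at a worst-case rate of $\Theta(C)$ checks each.

## 7 Verifiable Tasks

Checks can be necessary even when reward evaluations are free. Suppose that $r^*(y)=\mathbf 1\{y=y^*\}$, so that regret is the Pass@$k$ failure probability. Let $\hat r$ be a pass/fail verifier that accepts $y^*$.

The squared error $\epsilon_{\rm RM}^2$ is now the mass of the accepted wrong answers. If $\pi_{\rm acc}$ is the answer distribution conditional on acceptance, then
$$
\pi_{\rm acc}(y^*)=\frac1{1+C^*\epsilon_{\rm RM}^2}.
$$
For $M\ge2$, let $\mathcal V(M)$ consist of the instances where this precision is at least $1/M$.

**Theorem 7.1.** Allow unlimited samples and verifier calls.

(a) A strategy with failure probability at most $\delta$ throughout $\mathcal V(M)$ makes at least $\frac1{24}ML\,G_M(\pi_{\rm acc},\frac{4k}{ML})$ expected checks on every instance in $\mathcal V(M)$.

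(b) For $k\ge8M$ and $\delta\le1/e$, one such strategy makes at most $432\,ML\,G_M(\pi_{\rm acc},\frac{k}{72ML})$ expected checks on every instance.

(c) For $k\ge8M$, the minimax failure probability $R$ with at most $Q$ checks satisfies
$$
\frac1{99}\Big(\frac kM+\frac Q{M^2}\Big)\ \le\ \log\frac1R\ \le\ 96\Big(\frac kM+\frac Q{M^2}\Big).
$$

The general bound of Di et al. gives $O(\sqrt{M/k})$ on this class. Part (c) does not contradict their lower bound, whose instances use nonbinary rewards in this regime. It shows that, in the worst case, $O(kM)$ checks improve the exponent by at most a constant factor over submitting the first $k$ accepted samples. Beyond that point the exponent grows linearly with the number of checks.

## 8 Conclusion

Truncated guesswork determines the cost of counting votes on every answer distribution, as well as its trade-off with reward evaluations and submissions. BoM can be improved polynomially in this resource, and BoS reaches the limit up to constants.

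The lower bounds apply when equivalence is accessible only through pairwise tests, and a cheap canonical form for answers avoids them. Our upper bounds assume exact tests. Sharp constants, unreliable tests, and list sizes close to $M$ remain open.

## A Theoretical Guarantee of BoS

Let $n_y$ be the number of samples with answer $y$, and let $W_y$ be their total weight in the shortlist. The Chernoff bound gives
$$
\mathbb P(n_y<2\theta)\le e^{-N/(8C)}\qquad\text{whenever }\pi(y)\ge1/C. \tag{1}
$$

**Lemma A.1.** Every answer satisfies $n_y-\theta\le W_y\le n_y$. The shortlist has at most $4C+m$ entries. Step 3 makes no more checks than step 2, and together they make at most $9CN$.

*Proof.* Each class is either removed whole in step 2 or left whole in $U$. A removed class receives its exact count unless that count is below $\theta$. If all of $U$ is shortlisted, its counts are also exact. Otherwise each Misra–Gries decrement cancels $b+1$ samples with distinct answers. There are at most $|U|/(b+1)<\theta$ decrements, so no answer loses more than $\theta$.

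Step 2 contributes at most $(N-|U|)/\theta$ entries. Step 3 contributes at most $m$ or at most $|U|/\theta$. Since $N/\theta=4C$, the size bound follows.

If Misra–Gries is run, then $|U|\le t\theta$ and hence $b\le t$. It makes at most $t|U|$ checks, while step 2 has already checked every member of $U$ against $t$ pivots. Finally, a round begins only when $t\theta<N$, so there are at most $4C+1$ rounds. The total is at most $2(4C+1)N\le9CN$. ∎

### A.1 Regret (Theorem 5.1(a))

Condition on the samples and the shortlist, and suppose that $n_{y^*}\ge2\theta$. Then $W_{y^*}\ge\theta$. If $\hat r=r^*$, the intervals of $y^*$ come first and the first submission is $y^*$. With (1), this proves reliability.

For general $\hat r$, put $\Delta(y)=|\hat r(y)-r^*(y)|$ and $V=\sum_{v\le N}\Delta(Y_v)^2$. Let $\ell\ge\theta$ be the total weight of the entries scoring at least $\hat r(y^*)$. Set $i=\min(k,\lfloor\ell/\theta\rfloor)$.

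Since $i\theta\le\ell$, the $i$-th submission scores at least $1-\epsilon_{\rm opt}$. Therefore
$$
1-r^*(\tilde y_i)\le\epsilon_{\rm opt}+\Delta(\tilde y_i),\qquad
\mathbb E\,\Delta(\tilde y_i)^2\le\frac1{i\theta}\sum_yW_y\Delta(y)^2\le\frac V{i\theta}.
$$

For $i<i'\le k$ we have $i'\theta>\ell$, so submission $i'$ is $y^*$ with probability at least $1/i'$. These submissions all miss $y^*$ with probability at most $\prod_{i'=i+1}^k(1-1/i')=i/k$, independently of submission $i$. The conditional regret is thus at most
$$
\frac ik\Big(\epsilon_{\rm opt}+\sqrt{\frac V{i\theta}}\Big)\le\epsilon_{\rm opt}+\sqrt{\frac V{k\theta}}.
$$
Now use $\mathbb EV\le N\epsilon_{\rm RM}^2$, Jensen's inequality, $N/\theta=4C$, and (1). ∎

### A.2 Expected number of checks (Theorem 5.1(b))

Put $\tau=m/(4N)$. If $\tau\ge1$, no checks are made. Otherwise take $J\ge1$ and $G=G_C(\pi,\tau)$ from Definition 3.4.

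Call the $J$ most likely answers the *head* and the others the *tail*. Write $T=T_J$, and let $X\sim\mathrm{Bin}(N,T)$ be the number of tail samples. We will use $T\le JT\le G$ and $\theta\ge1$. By Lemma A.1, it suffices to bound the expected cost of step 2 by $24NG$.

**Step 1: Checks within the head.** Identify answers with their ranks and condition on the samples. Continuing the loop until $U$ is empty can only add checks. For two classes $c<a$, not both empty, the first pivot in their union is then uniform on that union. The expected number of checks between them is at most
$$
\frac{2n_an_c}{n_a+n_c}\le2n_a.
$$
There are at most $n_a$ checks within class $a$. The expected total is at most $N\sum_{a\le J}(2a-1)p_a\le2NG$.

**Step 2: Checks between head and tail.** There are at most $J$ head pivots. They are checked against tail samples at most $JX$ times, and $\mathbb E[JX]\le NG$.

Suppose that round $t$ starts with $H_t$ head samples and $X_t$ tail samples. The conditional expected number of checks from a head pivot to a tail sample is $H_tX_t/(H_t+X_t)$. Summing over the executed rounds gives
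$$
\mathbb E\sum_t\frac{H_tX_t}{H_t+X_t}\le NG. \tag{2}
$$
Checks from a tail pivot to a head sample have the same conditional expectation. The two directions together cost at most $2NG$.

**Step 3: Checks within the tail.** Their conditional expected number in round $t$ is at most $X_t^2/(H_t+X_t)$. By (2), rounds with $H_t\ge X_t$ contribute at most $NG$.

In any other round, $|U|<2X$. The loop condition then forces $X>m/2$ and $t<2X/\theta$. These rounds contribute at most
$$
X+\frac{2X^2}{\theta}\mathbf 1\{X>m/2\}.
$$
We have $\mathbb EX\le NG$. By the definition of $J$, one of two cases holds.

- If $T\le2J/C$, then $\mathbb EX^2/\theta\le4CNT^2+NT\le9NG$.
- If $T\le\tau$, then $\mathbb EX\le m/4$. On the event $X>m/2$ we have $X\le2(X-\mathbb EX)$. Hence $\mathbb E[X^2\mathbf 1\{X>m/2\}]/\theta\le4\operatorname{Var}X\le4NG$.

Checks within the tail therefore cost at most $20NG$. Adding the three steps gives $24NG$. ∎

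### A.3 An optimal frequency filter (upper bound in Theorem 4.2)

Run steps 1–3 with $m=0$ and $N=\lceil22C\log(15C/\delta)\rceil=O(CL)$. Return the entries of weight at least $\theta$. They have distinct answers and number at most $4C$.

At most $C$ answers have probability at least $1/C$. By (1) and Lemma A.1, all of them are returned except with probability at most $Ce^{-N/(8C)}$.

For an answer with $\pi(y)<1/(8C)$, put $x_y=4C\pi(y)<1/2$. It is returned only if $n_y\ge\theta$, and the Chernoff bound gives
$$
\mathbb P(n_y\ge\theta)\le(x_ye^{1-x_y})^\theta\le e\,x_y(\sqrt e/2)^{\theta-1}.
$$
Since $\sum_yx_y\le4C$, these probabilities sum to at most $14Ce^{-N/(22C)}$. The total failure probability is at most $15Ce^{-N/(22C)}\le\delta$. Theorem 5.1(b) gives the cost. ∎

## B Proof of Lower Bounds

### B.1 Choice of the planting set

Fix $\pi$, $C\ge2$ and $\tau<1$, with the corresponding $J\ge1$ and $G$. For $d\in\{0,1,\dots,\infty\}$, define $g(d)=\sum_{i<d}T_i$. Thus $g(J)=G$.

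**Lemma B.1.** There is an index $j<J$ such that $T=T_j$ and $\rho=1/(CT)$ satisfy $T\ge\max(\tau,2/C)$ and, for every $d$,
$$
\min(1,\rho d)\le\frac{g(d)}G,\qquad \min(T,\,d\,p_{j+1})\le\frac{2T\,g(d)}G. \tag{3}
$$

*Proof.* Every $j<J$ has $T_j>\tau$. If $J=1$, then $T_j=1$ and $\rho=1/C\le1/2$. If $J\ge2$, then
$$
T_j\ge T_{J-1}>2(J-1)/C\ge J/C.
$$
In both cases $\rho\le1/\max(2,J)$, and in particular $T\ge2/C$. Since the $T_i$ are nonincreasing, $g(d)\ge G\min(1,d/J)$. This proves the first inequality in (3) for every $j<J$.

For the second, let $i_0$ be the largest index below $J$ with $g(i_0)\le G/2$. Then
$$
\sum_{i=i_0}^{J-1}T_i\ge G/2,\qquad \sum_{i=i_0}^{J-1}p_{i+1}\le T_{i_0}.
$$
Some $j$ in this range therefore satisfies $p_{j+1}/T_j\le2T_{i_0}/G$. Choose this $j$.

If $d\le i_0$, then $g(d)\ge dT_{i_0}$, so $dp_{j+1}\le2Tg(d)/G$. If $d>i_0$, then $g(d)>G/2$, so $T\le2Tg(d)/G$. ∎

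### B.2 Hiding an answer (Theorem 6.1)

Take $j$, $T$ and $\rho\le1/2$ from Lemma B.1. Let $\mathcal T$ consist of the answers of rank greater than $j$. A sample with its answer in $\mathcal T$ is a *tail sample*.

**Step 1: Coupling.** Draw $(Y_v)$ from $\pi$ and draw the strategy's random seed. Independently mark each tail sample with probability $\rho$. Replacing the answer of each marked sample by $y^\circ$ yields independent draws from $\pi'$.

Consider the original run, on $(Y_v)$. Let $D_v$ be the number of checks involving $v$, so that $\sum_v\mathbb ED_v=2Q$. Call $v$ *pinned* if it is inspected, takes part in a positive check, or has $\rho D_v\ge1$. Otherwise call it *free*. Put
$$
w_v=\begin{cases}1&v\text{ pinned},\\ \rho D_v&v\text{ free},\end{cases}
\qquad W=\sum_vw_v\mathbf 1\{Y_v\in\mathcal T\}.
$$

Let $\mathcal E$ be the event that no pinned sample is marked and no checked pair of free samples has both members marked. On $\mathcal E$, every operation of the original run has the same outcome after replacement:

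- A positive check involves two unmarked samples, so it stays positive.
- A negative check involves at most one marked sample. It stays negative because $y^\circ$ is new.
- A scored sample is unmarked, so its score is unchanged.

By induction the two runs coincide. Thus, on $\mathcal E$, the run under $\pi'$ inspects no sample with answer $y^\circ$.

**Step 2: Probability of $\mathcal E$.** Condition on $(Y_v)$ and the seed, which fixes the original run. Let $P$ count the pinned tail samples, and let $F$ count the checked pairs of free tail samples.

Harris's inequality states that the intersection of finitely many decreasing events in independent bits has probability at least the product of their probabilities. Apply it to the marks. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and $P+\rho F\le W$, we obtain
$$
\mathbb P(\mathcal E\mid Y,\text{seed})\ge(1-\rho)^P(1-\rho^2)^F\ge e^{-2\rho W}.
$$
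Jensen's inequality gives
$$
\mathbb P(\mathcal E)\ge e^{-2\rho\,\mathbb EW}. \tag{4}
$$

**Step 3: Leaving one sample out.** Fix $v$. Let $\mathcal F_v$ be generated by the seed and all answers except $Y_v$.

Define an auxiliary run in which every check involving $v$ is answered negatively and all other operations are answered truthfully. Stop this run if it asks to score $v$. Let $u_1,\dots,u_d$ be the samples checked against $v$, in order, where $d=\infty$ is allowed. This sequence is $\mathcal F_v$-measurable, while $Y_v$ is independent of $\mathcal F_v$.

The original run follows the auxiliary run until the first check with $Y_{u_i}=Y_v$. For $i<d$, it therefore performs the check against $u_{i+1}$ whenever $Y_v\notin\{Y_{u_1},\dots,Y_{u_i}\}$. Any $i$ answers have total probability at most $1-T_i$. Summing over $i<d$ yields
$$
\mathbb E[D_v\mid\mathcal F_v]\ge g(d). \tag{5}
$$

Now suppose that $v$ is an uninspected tail sample. There are two possibilities.

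- Its answer equals some $Y_{u_i}$. Each tail answer has probability at most $p_{j+1}$, so this case has probability at most $\min(T,dp_{j+1})$ given $\mathcal F_v$. Here $w_v\le1$.
- Its answer equals none of them. The original run then follows the whole auxiliary run. Since $v$ is uninspected, that run was not stopped by a score of $v$. Hence $v$ takes part in exactly $d$ checks, all negative, and $w_v=\min(1,\rho d)$. This case has probability at most $T$ given $\mathcal F_v$.

By (3) and (5),
$$
\mathbb E\big[w_v\mathbf 1\{Y_v\in\mathcal T,\ v\text{ uninspected}\}\mid\mathcal F_v\big]
\le\frac{3Tg(d)}G\le\frac{3T}G\,\mathbb E[D_v\mid\mathcal F_v].
$$
Summing over $v$ and adding the inspected tail samples gives $\mathbb EW\le s_{\mathcal T}+6TQ/G$. Substitute this and $\rho=1/(CT)$ into (4). ∎

### B.3 Frequency filters (lower bound in Theorem 4.2)

Apply Theorem 6.1 with $\tau=0$, regarding the returned samples as submitted. When the filter succeeds under $\pi$, it returns at most $8CT$ samples with answers in $\mathcal T$. When it fails, it returns at most $8C$. Hence $s_{\mathcal T}\le8CT+8C\delta$. Since $T\ge2/C$ and $\delta\le1/C$,
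$$
\frac{2s_{\mathcal T}}{CT}\le16+8C\delta\le24.
$$

Under $\pi'$, the filter must return $y^\circ$ with probability at least $1-\delta$. Therefore $L\le24+12Q/(CG)$. The claim follows from $L\ge48$. ∎

### B.4 Reliable strategies (Theorem 6.2)

Put $\tau=4s/(CL)$. There is nothing to prove if $\tau\ge1$. Otherwise take $\pi'$ from Theorem 6.1, extend the reward model by $\hat r(y^\circ)=1$, and set $r^*=\hat r$.

This instance has an exact reward model, unique optimum $y^\circ$, and coverage $C$. Reliability implies
$$
L\le\frac{2s}{C\tau}+\frac{12Q}{CG}=\frac L2+\frac{12Q}{CG}.
$$
Rearranging proves the theorem. ∎

### B.5 Worst-case budgets (Corollary 6.3)

For the lower bound, let $\pi$ be uniform on $\lfloor C\rfloor$ answers and take $\tau=1/2$. On the planted distribution, set $r^*=\hat r=\mathbf 1\{y=y^\circ\}$. Theorem 6.1 and Example 3.5(a) give
$$
\mathrm{Regret}\ge\exp(-4s/C-96Q/C^2).
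$$
Also, $y^\circ$ is absent from all $N$ samples with probability $(1-1/C)^N\ge e^{-2N/C}$. The larger of these two bounds is at least $e^{-96\Lambda}$.

For the upper bound, let $z=\max\{s/2,Q/(9C)\}$. Run BoS with $m=s/2$ and $N'=\min(N,\lfloor z\rfloor)$ samples. If $N'\le s/2$, it makes no checks. Otherwise it makes at most $9CN'\le Q$.

We have $z\ge(s+Q/C)/11$. Since $z\ge8$, we also have $\lfloor z\rfloor\ge8z/9$. Thus $N'/(8C)\ge\Lambda/99$, and Theorem 5.1(a) applies. ∎

### B.6 Verifiable tasks (Theorem 7.1)

**Lower bounds.** Fix an instance in $\mathcal V(M)$ and a strategy. We simulate the strategy using only checks on samples from $\pi_{\rm acc}$.

The simulator uses its own randomness to decide which samples are accepted and to draw the answers of rejected samples, following the fixed instance. It takes accepted samples from its input. It can then answer all verifier calls and all checks involving a rejected sample itself, because accepted and rejected answers are never equal. It inspects at most $k$ input samples, namely the submitted ones, and makes no more checks than the strategy.

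Apply Theorem 6.1 to this simulator, with $M$ in place of $C$. Running it on $\pi'_{\rm acc}$ simulates an instance with the same acceptance probability and the same rejected answers. Declare $y^\circ$ to be the only correct answer of that instance. Its precision is $1/M$, so it belongs to $\mathcal V(M)$.

For each $\tau\in(0,1)$, we thus obtain an instance in $\mathcal V(M)$ on which the strategy fails with probability at least
$$
\exp\Big(-\frac{2k}{M\tau}-\frac{12Q}{M\,G_M(\pi_{\rm acc},\tau)}\Big),
$$
where $Q$ is its expected number of checks on the fixed instance.

Taking $\tau=4k/(ML)$ proves (a), the case $\tau\ge1$ being trivial. Taking $\tau=1/2$ and $\pi_{\rm acc}$ uniform on $\lfloor M\rfloor$ answers proves the right inequality in (c).

**Upper bounds.** Generate samples until $n$ are accepted. Run steps 1–3 of BoS on them with coverage bound $M$ and allowance $m=k/2$. The shortlist has at most $4M+k/2\le k$ entries, so submit all of it. By (1) and Lemma A.1, the failure probability is at most $e^{-n/(8M)}$.

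Choosing $n=\lceil8ML\rceil$ and applying Theorem 5.1(b) proves (b). Choosing $n=\lfloor\max\{k/2,Q/(9M)\}\rfloor$ and repeating the calculation in B.5 proves the left inequality in (c). ∎
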